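# The Blind Set of the Permutation-Invariant Geometric Kolmogorov–Arnold Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric Kolmogorov–Arnold superposition writes an invariant function of $m$ vectors through univariate functions of their inner products. Sharing the inner functions between all pairs makes it permutation invariant, and whether it then stays universal was left open. The shared formula sees only the histogram of the pair values. We ask how large its *blind set* is: the set of configurations that this histogram fails to determine. Earlier reconstruction theorems bound the codimension of such sets by one. We prove that for every algebraic pair feature on a space of dimension $n\ge2$, the codimension is at least $(1-1/\ell)m-O(m^{9/10})$, where $\ell\in\{2,3,\dots,\infty\}$ is an invariant of the feature. The coefficient is sharp whenever $\ell$ is finite, and every $\ell$ occurs. The Euclidean and Minkowski inner products have the worst possible coefficient. For them the codimension is exactly $\lfloor m/2\rfloor$ for large $m$, and we describe the ambiguities responsible. On compact sets that avoid the blind set, the shared formula is exact.

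## 1 Introduction

Kolmogorov's theorem [1] expresses every continuous function on a cube through addition and continuous univariate functions. Kolmogorov–Arnold Networks (KANs) [2] turn this expression into a trainable model. In physics, such a model should not depend on the reference frame or on the numbering of identical particles.

Alesiani, Maruyama, Christiansen and Zaverkin [3] remove the frame by applying Kolmogorov's theorem to the inner products of $x_1,\dots,x_m\in\mathbb R^n$. To remove the numbering, they use the same inner functions for all pairs:

$$f(x_1,\dots,x_m)=\sum_{q=1}^{2mn+1}\psi_q\Big(\sum_{i,j=1}^m\phi_q(\langle x_i,x_j\rangle)\Big).\tag{1}$$

They leave the universality of (1) open. It fails already for the planar vectors $(1,0),(1,1),(-1,2)$. Negating the first vector exchanges two inner products, so (1) is unchanged. The three lengths are distinct, so no relabeling undoes the exchange.

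One example does not say how much the formula misses. We therefore ask how many independent coincidences a configuration must satisfy before (1) confuses it with another, and whether a different pair feature would do better.

Our contributions are:

- a bound, linear in $m$, on the codimension of the blind set of every algebraic pair feature, showing that the possible growth rates below $1$ are exactly $\frac12,\frac23,\frac34,\dots$ (Theorem 4.2);
- the exact codimension for inner products, with a description of all ambiguities up to codimension $m-O(m^{9/10})$ (Theorem 4.3);
- exactness of (1) away from the blind set (Theorem 4.1), and a comparison of the features used in [3] (Section 5).

Complete proofs are in the supplementary material.

## 2 Related Works

**Symmetry-preserving architectures.** Villar et al. [4] build invariant models from inner products, and DeepSets [5] obtains permutation invariance by summation. Blum-Smith et al. [6] separate point clouds outside a set of measure zero, using the sorted diagonal of the Gram matrix, its sorted off-diagonal entries and one more invariant. Pozdnyakov et al. [7] construct families of atomic environments that standard descriptors confuse.

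**Unlabeled reconstruction.** The closest earlier work is by Boutin and Kemper [8]. They show that $m\ge n+2$ points outside a hypersurface are determined by their unlabeled distances. They also give ambiguous planar configurations in which all but four points move freely on a line. Gortler, Theran and Thurston [9] extend generic reconstruction to globally rigid graphs, and Edidin and Suresh [10] treat points on a sphere. These theorems concern generic configurations. We know of no published bound on the exceptional codimension that grows with $m$.

**Theoretical tools.** Theorem 4.1 adapts the Baire category proof of Kolmogorov's theorem due to Hedberg and Kahane [11]. Our random sampling is modeled on an argument of Katz and Trevisan [12] for locally decodable codes. Factoring in a group ring, as in Lemma A.5, is the method of Rosenblatt and Seymour [13] for homometric sets.

## 3 Background

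**Pair features.** Let $E=\mathbb R^N$ carry a nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$. Let $V\subset E$ be a semialgebraic set that spans $E$ and whose real Zariski closure $\overline V$ is irreducible of dimension $n\ge2$. We call this an *algebraic pair feature*. All implied constants depend only on these data.

The basic case is $V=E=\mathbb R^n$. A symmetric polynomial $\kappa(x,y)$ is covered as follows. Let $V$ be the set of functions $\kappa(\cdot,x)$, let $E$ be their span, and put $\langle\kappa(\cdot,x),\kappa(\cdot,y)\rangle=\kappa(x,y)$. The only requirement is $\dim V\ge2$.

**Invariance.** Configurations $X,Y\in V^m$ are *congruent* if their Gram matrices agree after relabeling. A function is *invariant* if it is constant on congruence classes. In Euclidean space these classes are the orbits of $O(n)\times S_m$. In Minkowski space the same holds, with the Lorentz group, for spanning configurations.

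**Histograms and the blind set.** We also view configurations as multisets, with union written $+$. Let $\langle X,Y\rangle$ be the multiset of all $\langle x,y\rangle$ with $x\in X$ and $y\in Y$. This extends bilinearly to signed multisets. The *histogram* of $X$ is $\langle X,X\rangle$.

An *ambiguous pair* consists of two non-congruent configurations with the same histogram. The *blind set* $A_m\subset V^m$ is the set of members of ambiguous pairs. It is semialgebraic, and its codimension is $nm-\dim A_m$, or $\infty$ if it is empty.

| Result | Unlabeled data | Codimension of the exceptional set |
|---|---|---|
| Boutin–Kemper (2004) | distances | $\ge1$ |
| Blum-Smith et al. (2024) | Gram entries and one more invariant | $\ge1$ |
| **This work**, Theorem 4.2 | any algebraic pair feature | $\ge(1-1/\ell)m-O(m^{9/10})$ |
| **This work**, Theorem 4.3 | inner products, large $m$ | $\lfloor m/2\rfloor$ |
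| **This work**, Theorem 4.3 | centered inner products, large $m$ | $\lfloor m/2\rfloor+2n-3$ |

## 4 The Blind Set of the Geometric Superposition

The histogram is the only obstruction to (1).

> **Theorem 4.1 (Exact representation).** For each compact $T\subset V^m$ there are continuous $\phi_1,\dots,\phi_{2mn+1}$ with the following property. A function $f\in C(T)$ has the form (1), with continuous $\psi_q$, if and only if it depends only on the histogram. In particular, if $T\cap A_m=\emptyset$, then (1) represents every continuous invariant function on $T$.

Conversely, the members of an ambiguous pair are separated by an invariant polynomial, and no instance of (1) agrees with it at both.

To measure $A_m$, we look for blocks of points that can be added to an ambiguous pair $(X,Y)$ of any size. For a linear isometry $g$ of $E$ and $r\ge1$, put

$$\Sigma_r=\{D\in(V\cap gV)^r:\ \langle X,D\rangle=\langle gY,D\rangle\}.\tag{2}$$

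For $D\in\Sigma_r$, the configurations $X+D$ and $Y+g^{-1}D$ again have equal histograms. The *period* $\ell$ of the feature is the least $r$ such that $\dim\Sigma_r>(n-1)r$ for some ambiguous pair and some $g$. If there is no such $r$, we set $\ell=\infty$. Thus $\ell$ is the smallest size of a block that costs less than one equation per point.

Our main result says that, up to a lower-order term, repeating one such block is the cheapest way to produce an ambiguity.

> **Theorem 4.2 (All pair features).**
>
> (a) Every algebraic pair feature has $\ell\ge2$, and
> $$\operatorname{codim}A_m\ \ge\ \Big(1-\frac1\ell\Big)m-O(m^{9/10}).$$
>
> (b) If $\ell<\infty$, then $\operatorname{codim}A_m\le(1-1/\ell)m+O(1)$ along an infinite arithmetic progression of $m$.
>
> (c) For each $n\ge2$, every $\ell\in\{2,3,\dots,\infty\}$ occurs.

Hence $\liminf_m\operatorname{codim}(A_m)/m$ is either at least $1$ or one of $\frac12,\frac23,\frac34,\dots$.

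The difficulty in (a) is that equal histograms only provide an arbitrary bijection between the entries of two Gram matrices. We fix the coordinates of a small random sample of points. Over this sample, the bijection must match the rows of almost all points that are still unconstrained. A rank argument then aligns these points by one isometry, and the aligned points split into blocks.

For $V=\mathbb R^n$ we can say more. Suppose $X=C+B$, where $B$ is a nonempty multiset of nonzero points on a line $\mathbb Re$, no two of them opposite. Suppose also that $\langle C,e\rangle$ is symmetric under $t\mapsto-t$. Negating the points of $B$ then preserves the histogram. We call the result a *flip* of $X$.

> **Theorem 4.3 (Inner products).** Let $V=E=\mathbb R^n$, $n\ge2$, with a form of any signature.
>
> (a) For $X$ outside a semialgebraic set of codimension at least $m-O(m^{9/10})$, every configuration with the histogram of $X$ is congruent to $X$ or to a flip of $X$.
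>
> (b) We have $\operatorname{codim}A_m\le\lfloor m/2\rfloor$ for all $m\ge3$, with equality for all large $m$.
>
> (c) In the Euclidean case, the blind set has codimension $\lfloor m/2\rfloor+2n-3$ inside $\{\sum_ix_i=0\}$ for all large $m$.

> **Corollary 4.4 (Universality).** In Euclidean $\mathbb R^n$, formula (1) represents all continuous invariant functions on all compact sets if and only if $n=1$ or $m\le2$.

## 5 Invariant Features for Superposition Networks

Besides inner products, the experiments in [3] use cosines, distances and norms of cross products, and they include particle momenta. We compare these features when each is used alone in (1). Squaring a nonnegative feature does not change its blind set.

> **Corollary 5.1 (Periods of common features).**
>
> (a) The inner product on $\mathbb R^n$ and the cosine on the sphere $S^n$, $n\ge2$, have period $2$.
>
> (b) The features $\|x-y\|^2$ and $\|x\|^2\|y\|^2-\langle x,y\rangle^2$ on Euclidean $\mathbb R^n$, $n\ge2$, have period $\infty$. So does the Minkowski product on future-directed timelike, or on future-directed null, four-momenta.

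Distances and centered inner products carry the same information when the points are labeled. Once the inner functions are shared, they differ. In $\mathbb R^3$, centered inner products give codimension $\lfloor m/2\rfloor+3$ for large $m$, while distances give at least $m-O(m^{9/10})$.

## 6 Conclusions

The permutation-invariant superposition is not universal, but it is exact outside a set whose codimension grows linearly with the number of points. The period of the pair feature determines the growth rate whenever that rate is below $1$, and the inner product has the smallest possible rate.

Our lower bounds are asymptotic in $m$, and we have not optimized the threshold or the exponent $9/10$. For $\ell=\infty$ we prove only a lower bound. The planar examples of [8] show that its coefficient $1$ cannot be raised in general.

---

# Supplementary Material

## A Main theorems for the blind set

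We begin with standard facts of real algebraic geometry [14]. All fields below are finitely generated subfields of $\mathbb R$. They contain a fixed field $k$ over which $V$, $\overline V$ and the form are defined. We write $K(Z)$ for the field generated over $K$ by the coordinates of $Z$, and $\operatorname{td}(Z/K)$ for its transcendence degree over $K$.

If a nonempty semialgebraic set $\Sigma$ is defined over $K$, then

$$\dim\Sigma=\max_{Z\in\Sigma}\operatorname{td}(Z/K).\tag{3}$$

By the Tarski–Seidenberg theorem, $A_m$ is defined over $k$.

Call $c\in V$ *generic over $K$* if $\operatorname{td}(c/K)=n$. By irreducibility, a polynomial over $K$ that vanishes at such a point vanishes on $V$. Call $b\in E$ *inert* if $\langle\cdot,b\rangle$ is constant on $V$. We use three consequences.

- **(G1)** A point generic over $K$ lies in no proper subspace of $E$ defined over $K$.
- **(G2)** If $c$ is generic over $K$ and $b\in K^N$ is not inert, then $\langle c,b\rangle$ is transcendental over $K$.
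- **(G3)** The set $\overline V$ has at most one inert point, and that point is not generic.

For (G3), two inert points $b,b'\in\overline V$ both have the constant value $\langle b,b'\rangle$. So $b-b'$ is orthogonal to $V$, and $b=b'$. Being unique, the inert point is algebraic over $k$.

The points of a configuration are labeled, so that repeated points count as different elements.

### A.1 Exact representation

*Proof of Theorem 4.1.* Formula (1) depends only on the histogram. For the converse, put $d=mn$ and $Q=2d+1$. Sorting the Gram entries maps $T$ continuously onto a compact set $T'\subset I^{m^2}$, where $I$ is a compact interval. A continuous function on $T$ that depends only on the histogram descends to some $F\in C(T')$.

For $\phi\in C(I)^Q$ put $\Phi_q(u)=\sum_j\phi_q(u_j)$. For $\|F\|=1$, let $U_F$ be the set of $\phi$ for which there are $\psi_q\in C(\mathbb R)$ with

$$\|\psi_q\|\le\frac1Q,\qquad\Big\|F-\sum_q\psi_q\circ\Phi_q\Big\|<1-\frac1{2Q}.$$

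This set is open. We show that it is dense.

Fix $\phi$ and a small $\delta>0$. Choose disjoint finite sets $J_1,\dots,J_Q\subset I$, each cutting $I$ into pieces shorter than $\delta$, whose union is algebraically independent over $k$. Every $u\in T'$ has $\operatorname{td}(u/k)\le d$, so its coordinates meet at most $d$ of the $J_q$. By compactness, the same holds for small open neighborhoods $J_q^+$, which we take to be finite unions of intervals.

Perturb $\phi_q$ so that it is constant on each component of $I\setminus J_q^+$, with constants that are linearly independent over $\mathbb Q$. The perturbation can be made to tend to zero with $\delta$.

On the points $u$ with no coordinate in $J_q^+$, the function $\Phi_q$ takes finitely many values. Each value determines how many coordinates lie in each component, and so determines the sorted vector $u$ to within $\delta$. At each value set $\psi_q=F(u)/Q$ for one corresponding $u$, and extend continuously with norm at most $1/Q$.

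At any point of $T'$, this construction applies to all but at most $d$ indices $q$. The error is therefore at most $2d/Q+\omega_F(\delta)$, where $\omega_F$ is the modulus of continuity. This is below $1-1/(2Q)$ for small $\delta$, which proves density.

By Baire's theorem, one $\phi$ lies in $U_F$ for all $F$ in a countable dense subset of the unit sphere. Every $F$ is then approximated with error at most $(1-1/(4Q))\|F\|$, using outer functions of norm at most $\|F\|/Q$. Iterating on the remainder gives uniformly convergent series for the $\psi_q$. ∎

### A.2 Sampling

A *transversal* of a family of sets is a set that meets every member.

**Lemma A.1.** Fix $a>0$ and let $m$ be large. Consider at most $m^a$ families of nonempty subsets, each of size at most $3$, of a set with at most $2m$ elements. There is a set $S$ with $|S|\le4m^{9/10}$ such that each family has a member contained in $S$ or a transversal of size at most $3m^{1/3}$.

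*Proof.* Keep each element independently with probability $m^{-1/10}$. The union of a maximal disjoint subfamily is a transversal. So a family with no small transversal has more than $m^{1/3}$ disjoint members. The probability that none of them is kept entirely is at most $\exp(-m^{1/3-3/10})$. The size bound fails with probability at most $1/2$. A union bound finishes the proof. ∎

Let $X,Y\in V^m$ have the same histogram, with $m$ large. Fix a value-preserving bijection $\pi$ from the entries of the Gram matrix of $X$ to those of $Y$. The *ends* of an entry are the points indexing its row and its column. Call two points that are generic over $K$ *equivalent* if each is algebraic over the field generated over $K$ by the other.

**Lemma A.2 (Matching rows).** There is a field $K$ of transcendence degree $O(m^{9/10})$ over $k$ with the following property. Let $c\in X$ be generic over $K$. Among the entries whose ends are $c$ and a generic point, all but $O(m^{2/3})$ are sent by $\pi$ to an entry with an end equivalent to $c$. The same holds for $Y$ and $\pi^{-1}$.

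*Proof.* Write $cx\to yy'$ if $\pi$ sends an entry with ends $c,x$ to one with ends $y,y'$. For $c\in X$, $y\in Y$ and a subspace $W$ spanned by points of $X$, define

$$\mathcal P(c)=\{\{x,y,y'\}:\ cx\to yy',\ x\text{ not inert}\},$$
$$\mathcal P(c,y,W)=\{\{x,y'\}:\ cx\to yy',\ x\notin W\}.$$

There are $O(m^{N+2})$ such families. Apply Lemma A.1 to them and to their analogues for $\pi^{-1}$, and put $K=k(S)$.

Let $c$ be generic over $K$. By (G2), no member of $\mathcal P(c)$ lies in $S$. So $\mathcal P(c)$ has a transversal $T_c$ of size at most $3m^{1/3}$. Each $x\in T_c\cap X$ accounts for at most two of the entries under consideration. Every other such entry is sent to an entry with an end $y\in T_c\cap Y$.

Fix such a $y$. Let $W$ be the span of those $x$ for which $cx\to yy'$ with $\{x,y'\}\subset S$. For these $x$ we have $x\in K^N$ and $\langle c,x\rangle\in K(y)$.

If $W=E$, then $c\in K(y)^N$. Hence $y$ is generic and equivalent to $c$.

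If $W\ne E$, then every generic $x$ lies outside $W$, by (G1). By the definition of $W$, no member of $\mathcal P(c,y,W)$ lies in $S$. This family therefore has a transversal of size at most $3m^{1/3}$. Each $x$ and each $y'$ accounts for at most two entries. So at most $6m^{1/3}$ of the entries under consideration are sent to entries with end $y$.

Summing over $y\in T_c\cap Y$ gives the bound. ∎

### A.3 Aligning two configurations

Define the *excess* of $X\in V^m$ by $e(X)=\operatorname{td}(X/k)-(n-1)m$. By (3), $\operatorname{codim}A_m=m-\max_{X\in A_m}e(X)$.

**Proposition A.3 (Alignment).** There is a constant $\Lambda$ with the following property. Suppose that $X,Y\in V^m$ have the same histogram and $e(X)>\Lambda m^{9/10}$. Then there are an isometry $g$ with $g\overline V=\overline V$ and decompositions

$$X=C+B,\qquad gY=C+B'$$

such that $C$ spans $E$ and

$$\operatorname{td}(g,B,B'/k)\le(n-1)|B|+\Lambda m^{9/10}.$$

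*Proof.* The implied constants below do not depend on $\Lambda$, which we choose last. Since $e(X)\le m$, we may assume that $m$ is large.

*Step 1: pairing points.* Take $K$ from Lemma A.2. Let $G$ be the set of points of $X$ that are generic over $K$ and equivalent to no other point of $X$. A non-generic point has transcendence degree at most $n-1$ over $K$. An equivalence class of $s\ge2$ points has transcendence degree $n\le(n-1)s$. Hence

$$\operatorname{td}(X\setminus G\,/\,k)\le(n-1)|X\setminus G|+O(m^{9/10}).\tag{4}$$

It follows that $e(X)\le|G|+O(m^{9/10})$, so $|G|\ge m^{9/10}$ if $\Lambda$ is large. By Lemma A.2, each $c\in G$ is then equivalent to some point $\tau c\in Y$. The map $\tau$ is injective, because the points of $G$ are pairwise inequivalent.

*Step 2: the isometry.* Apply Lemma A.2 at both ends of the entries $(\tau c,\tau c')$ with $c\ne c'$. With $O(m^{5/3})$ exceptions, $\pi^{-1}$ sends such an entry to one with an end equivalent to $c$ and an end equivalent to $c'$. By the definition of $G$, these ends are $c$ and $c'$. So the matrix

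$$\Delta_{cc'}=\langle c,c'\rangle-\langle\tau c,\tau c'\rangle\qquad(c,c'\in G)$$

has $O(m^{5/3})$ nonzero entries. Its rank is at most $2N$.

Delete the $O(m^{5/6})$ indices whose rows have more than $m^{5/6}$ nonzero entries. In the remaining principal submatrix, choose at most $2N$ rows that span the row space. Delete the $O(m^{5/6})$ indices at which one of these rows is nonzero. Let $C$ be the set of surviving indices, and put $B=X\setminus C$. Then $\Delta$ vanishes on $C\times C$, and (4) gives

$$\operatorname{td}(B/k)\le(n-1)|B|+O(m^{9/10}).\tag{5}$$

We use the following consequence three times.

> $(*)$ Over an extension of $k(B)$ of transcendence degree $O(m^{9/10})$, some point of $C$ is generic.

Indeed, otherwise each point of $C$ contributes at most $n-1$. Then (5) gives $e(X)=O(m^{9/10})$, which is false for large $\Lambda$.

The span of $C$ is defined by at most $N$ points, so $(*)$ and (G1) show that it is $E$. Since $C$ and $\tau C$ have the same Gram matrix, there is an isometry $g$ with $g\tau c=c$ for all $c\in C$. This defines $B'$. By $(*)$, the set $V\cap gV$ contains a point generic over $k(g)$. It therefore has dimension $n$, and irreducibility gives $g\overline V=\overline V$.

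*Step 3: $B'$ adds few parameters.* Cancelling $\langle C,C\rangle$ from the two histograms gives

$$2\langle C,B\rangle+\langle B,B\rangle=2\langle C,B'\rangle+\langle B',B'\rangle.\tag{6}$$

So for $c\in C$ and $b'\in B'$ we can choose $x(c,b')\in X$ with $\langle c,b'\rangle\in\langle x(c,b'),B\rangle$. Apply Lemma A.1 to the families

$$\mathcal Q(b',W)=\{\{c,x(c,b')\}:\ c\in C\setminus W\},$$

where $W$ ranges over the subspaces spanned by points of $C$. Call the resulting set $S'$.

Fix a non-inert $b'\in B'$, and let $W$ be the span of those $c$ with $\{c,x(c,b')\}\subset S'$. Suppose that $W\ne E$. No member of $\mathcal Q(b',W)$ lies in $S'$, so this family has a transversal $T'$ of size at most $3m^{1/3}$. Put $K'=k(B,S',T',b')$.

Each $c\in C$ lies in $W$, or lies in $T'$, or has $x(c,b')\in T'$. In the last case $\langle c,b'\rangle\in K'$. By (G1) and (G2), no point of $C$ is generic over $K'$. This contradicts $(*)$.

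Hence $W=E$, and $b'$ has coordinates in $k(B,S')$. By (G3), this covers all of $B'\subset\overline V$ except the copies of one point. So $\operatorname{td}(g,B'/k(B))=O(m^{9/10})$. Together with (5), this proves the proposition. ∎

### A.4 The period bounds

*Proof of Theorem 4.2(a).* For an ambiguous pair $(X,Y)$ and an isometry $g$, put $\mu=X-gY$. This is a nonzero signed multiset of total mass zero, and the condition in (2) reads $\langle\mu,D\rangle=0$.

If $\dim\Sigma_1=n$, then some $c\in\Sigma_1$ is generic over $k(g,X,Y)$. By (G1), the map $b\mapsto\langle c,b\rangle$ is injective on the support of $\mu$. This forces $\mu=0$, a contradiction. Thus $\ell\ge2$.

Now let $(X,Y)$ be ambiguous with $e(X)>\Lambda m^{9/10}$. Apply Proposition A.3 and put $L=k(g,B,B')$. Then $\mu=B-B'$, and each $\Sigma_r$ is defined over $L$.

Form a graph on $C$. Join $c$ and $c'$ if some number transcendental over $L$ occurs in both $\langle c,B+B'\rangle$ and $\langle c',B+B'\rangle$. An inert $b\in B+B'$ gives only the value $\langle b,b\rangle\in L$. So by (G2), if $c$ and $c'$ are joined, then $c$ is not generic over $L(c')$.

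Let $D$ be a connected component with $r$ points. Adjoining its points along a spanning tree gives

$$\operatorname{td}(D/L)\le(n-1)r+1.\tag{7}$$

Suppose that equality holds. Any point can be the root, so every point of $D$ is generic over $L$. By (6), $\langle\mu,C\rangle$ has no mass at numbers transcendental over $L$. Different components share no such numbers, so the same is true of $\langle\mu,D\rangle$. By (G2) and (G3), $\langle\mu,D\rangle$ is then supported on at most one number. Its total mass is zero, so it vanishes.

Hence $D\in\Sigma_r$. By (3) we get $\dim\Sigma_r>(n-1)r$, and so $r\ge\ell$.

Let $\nu$ be the number of components with equality in (7). Summing over all components gives

$$e(X)\le\Lambda m^{9/10}+\nu\le\Lambda m^{9/10}+m/\ell.\tag{8}$$

The final bound also holds when $e(X)\le\Lambda m^{9/10}$, so it holds on all of $A_m$. ∎

*Proof of Theorem 4.2(b).* Choose $X,Y,g$ with $\dim\Sigma_\ell\ge(n-1)\ell+1$. Let $\Sigma$ be the part of $\Sigma_\ell$ in a top-dimensional irreducible component of its Zariski closure. For $t>|X|$ and $(D_1,\dots,D_t)\in\Sigma^t$, the configurations

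$$X+D_1+\dots+D_t\qquad\text{and}\qquad Y+g^{-1}(D_1+\dots+D_t)$$

have equal histograms. Their congruence is a Zariski closed condition on $(D_1,\dots,D_t)$.

This condition fails when all $D_i$ equal one block $D$. To see this, group the indices of the Gram matrix of $X+tD$ by equality of rows, and reduce the size of each group modulo $t$. Since $t>|X|$, the result is the Gram matrix of $X$. The same operation on the second configuration gives that of $Y$, and $Y$ is not congruent to $X$.

The Zariski closure of $\Sigma^t$ is irreducible, so congruence holds only on a subset of smaller dimension. For $m=|X|+t\ell$ we obtain $\dim A_m\ge t((n-1)\ell+1)$. Therefore $\operatorname{codim}A_m\le n|X|+t(\ell-1)$. ∎

To compute periods we need one more lemma. Call $b_1,b_2\in E$ *dependent* if the functions $\langle\cdot,b_1\rangle$ and $\langle\cdot,b_2\rangle$ are algebraically dependent on $V$.

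**Lemma A.4.** Suppose that $\dim\Sigma_r>(n-1)r$. Then $g\overline V=\overline V$, and any two points in the support of $\mu=X-gY$ are dependent. If $V$ is closed under positive scaling, this support lies on a line through $0$.

*Proof.* Put $L=k(g,X,Y)$ and choose $D\in\Sigma_r$ with $\operatorname{td}(D/L)>(n-1)r$. Some point of $D$ is generic over $L$. So $\dim(V\cap gV)=n$ and $g\overline V=\overline V$.

Suppose that $b_1,b_2$ in the support are not dependent. For a generic $c\in D$, the numbers $v_i=\langle c,b_i\rangle$ are algebraically independent over $L$. By (G1), $\langle\mu,c\rangle$ has nonzero mass at $v_i$. Since $\langle\mu,D\rangle=0$, there is another element $c_i\in D$ with $v_i\in L(c_i)$.

Adjoin the points of $D$ to $L$ in uniformly random order. A generic $c$ raises the transcendence degree by at most $n$ minus the number of $i\in\{1,2\}$ for which $c_i$ precedes $c$. The expectation of this bound is $n-1$. A non-generic point raises it by at most $n-1$. Thus $\operatorname{td}(D/L)\le(n-1)r$, a contradiction.

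If $V$ is closed under positive scaling, a relation between two linear forms on $V$ can be taken homogeneous. Then $V$ is covered by finitely many sets $\{\langle\cdot,\alpha b_1+\beta b_2\rangle=0\}$ with $(\alpha,\beta)\ne0$. By irreducibility one of them contains $V$, so $\alpha b_1+\beta b_2=0$. ∎

### A.5 Inner products

**Lemma A.5.** Let $X,Y\in(\mathbb R^n)^m$, $n\ge1$, have the same histogram. Suppose that $X$ spans $\mathbb R^n$ and that $X-Y$ is nonzero and supported on a line $\mathbb Re$. Then $Y$ is a flip of $X$.

*Proof.* Write $X=C+B$ and $Y=C+B'$ with $B,B'\subset\mathbb Re$ disjoint. In the group ring $\mathbb Z[\mathbb R^\times]$, with the convention $[0]=0$, put

$$\beta=\sum_{te\in B}[t],\qquad\beta'=\sum_{te\in B'}[t],\qquad p=\sum_{c\in C}[\langle c,e\rangle],\qquad\eta=[\langle e,e\rangle].$$

Equality of the histograms gives

$$(\beta-\beta')\big(\eta(\beta+\beta')+2p\big)=0.\tag{9}$$

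The ring $\mathbb Z[\mathbb R_{>0}]$ is an integral domain, as one sees from largest terms. There are two ring homomorphisms onto it, given by $\varepsilon_+[t]=[|t|]$ and $\varepsilon_-[t]=\operatorname{sgn}(t)[|t|]$.

The second factor of (9) has nonnegative coefficients. It is nonzero because some point of $X$ is not orthogonal to $e$. Applying $\varepsilon_+$ therefore gives $\varepsilon_+\beta=\varepsilon_+\beta'$.

Since $|B|=|B'|$, the two multisets contain $0$ equally often, and by disjointness neither contains it. Disjointness also shows that $B'$ consists of the negatives of the points of $B$, and that $B$ has no opposite points. Hence $\varepsilon_-\beta'=-\varepsilon_-\beta\ne0$. Applying $\varepsilon_-$ to (9) gives $\varepsilon_-p=0$, which says that $\langle C,e\rangle$ is symmetric. ∎

*Proof of Theorem 4.3.* (a) Let $(X,Y)$ be ambiguous with $e(X)>\Lambda m^{9/10}$, and take $g$ from Proposition A.3. Then $X$ spans $\mathbb R^n$. By (8) we have $\nu\ge1$, so $\dim\Sigma_r>(n-1)r$ for some $r$. Lemmas A.4 and A.5 show that $gY$ is a flip of $X$.

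The set of $X$ for which the conclusion of (a) fails is semialgebraic over $k$. By (3), its codimension is at least $m-\Lambda m^{9/10}$.

(b) Consider the configurations that admit a flip with $|B|=b$. The points of $B$ have $n-1+b$ parameters. The symmetric multiset $\langle C,e\rangle$ splits into zeros and opposite pairs, which imposes at least $\lceil(m-b)/2\rceil$ independent linear equations on $C$. The codimension is therefore at least

$$(n-1)(b-1)+\lceil(m-b)/2\rceil.\tag{10}$$

This is nondecreasing in $b$ and equals $\lfloor m/2\rfloor$ at $b=1$. With (a), it gives the lower bound for large $m$.

For the upper bound, take $\langle x_1,x_1\rangle\ne0$. Impose $\langle x_1,x_{2j}+x_{2j+1}\rangle=0$ for $3\le2j+1\le m$, and also $\langle x_1,x_m\rangle=0$ if $m$ is even. These equations define a manifold of codimension $\lfloor m/2\rfloor$.

The components of the other points in $x_1^\perp$ are free. So on a nonempty open part of this manifold, the diagonal Gram entries are distinct and $\langle x_1,x_2\rangle\ne0$. There, negating $x_1$ preserves the histogram and changes the Gram matrix. The distinct diagonal entries rule out any relabeling, so the pair is ambiguous.

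(c) The sum of the Gram entries is $\|\sum_ix_i\|^2$, so a flip of a centered configuration is centered. The points of $B$ therefore sum to zero, which forces $b\ge3$.

By the proof of (a), we may assume that $X$ spans $\mathbb R^n$, so $C\ne\emptyset$. Centering adds one equation on $B$ and $n-1$ equations on the components of $C$ in $e^\perp$. The centered space itself has codimension $n$, so (10) is also the bound inside it. At $b=3$ it equals $\lfloor m/2\rfloor+2n-3$.

This value is attained by taking $b=3$ and pairing all but at most one of the points of $C$. For large $m$, a generic such configuration has distinct lengths and $\langle C,e\rangle$ is not identically zero. It is ambiguous as in (b). ∎

*Proof of Corollary 4.4.* For $n\ge2$ and $m\ge3$, Theorem 4.3(b) provides ambiguous pairs. The proof of Theorem 4.1 also applies to $n=1$, so it remains to show that the other cases have none.

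For $n=1$ and $X\ne0$, Lemma A.5 applies, and a flip of $X$ is its negative. The cases $X=0$ and $m=1$ are immediate. For $m=2$, the histogram is $\{a,b,c,c\}$ with diagonal entries $a\ge b$. Its maximum is $a$, and the remaining multiset determines $b$ and $c$. ∎

### A.6 Computing periods

*Proof of Corollary 5.1.* (a) Suppose that an ambiguous pair differs by negating one point $e$, and take $g$ to be the identity. Then $\Sigma_2$ contains all $(d_1,d_2)$ with $\langle e,d_1+d_2\rangle=0$. This set has dimension $2n-1$, so $\ell=2$.

On $\mathbb R^n$, such a pair was constructed above. On $S^n$, take $X=(e,a,a',z,z)$ with $a\ne a'$ and $\langle e,a\rangle=\langle e,a'\rangle=-\langle e,z\rangle=1/2$. Negating $e$ preserves the histogram. It changes the row sum of the only repeated point, so the pair is ambiguous.

(b) For squared distances, $V$ is the Zariski closed paraboloid $\{(x,1,\|x\|^2)\}$. For $b\ne b'$, the gradients of $\|x-b\|^2$ and $\|x-b'\|^2$ are independent off a line. So no two distinct points of $V$ are dependent, and Lemma A.4 gives $\ell=\infty$.

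The second feature corresponds to $V=\{xx^\top\}$ with the form $\operatorname{tr}P\operatorname{tr}P'-\operatorname{tr}PP'$ on symmetric matrices. For momenta we use the signature $(+,-,-,-)$. In all these cases $V$ is closed under positive scaling, and the form is nonnegative on $V\times V$.

Suppose that $\dim\Sigma_r>(n-1)r$, and choose $D\in\Sigma_r$ containing a point generic over $k(g,X,Y)$. By Lemma A.4, the support of $\mu$ lies on a line. Its nonzero points have positive products with the generic point, so they are positive multiples of one vector $e$. After zeros are discarded, $\langle\mu,D\rangle=0$ says that a product of two nonzero elements of $\mathbb Z[\mathbb R_{>0}]$ vanishes. This is impossible. ∎

*Proof of Theorem 4.2(c).* Corollary 5.1 gives the periods $2$ and $\infty$. Let $3\le\ell<\infty$.

*The space.* The Möbius map $R(\tan\theta)=\tan(\theta+\pi/\ell)$ has all orbits of size $\ell$. Let

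$$U=\{(s,t)\in\mathbb R^2:t=R(s)\}\times\mathbb R^{n-1}.$$

This is a smooth irreducible real algebraic set. Let $P$ be the space of polynomial functions on $U$ up to a large fixed degree. Evaluation identifies $U$ with a Zariski closed set $V$ that spans $E=P^*$.

Choose an orbit $s_j=R^j(s_0)$ that avoids $\infty$ and has $s_0s_2\ne s_1^2$. Choose $b,b'\in V$ with $s(b)=s_0$ and $s(b')=s_1$. Let $\mathcal F$ be the affine space of symmetric forms on $E$ with

$$\langle\cdot,b\rangle=s,\qquad\langle\cdot,b'\rangle=t\qquad\text{on }V.$$

These conditions are compatible because $s(b')=t(b)$. The Gram matrix of $b,b'$ is invertible, so a generic member of $\mathcal F$ is nondegenerate.

*For a generic form, $\{b,b'\}$ is the only dependent pair of distinct points of $V$.* Fix $2n+3$ points of $V\setminus\{b,b'\}$. Let $y\ne y'$ with $y\notin\{b,b'\}$. Choose $2n+1$ of the fixed points, $a_1,\dots,a_{2n+1}$, different from $y$ and $y'$.

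Take $f,h\in P$ vanishing at $b,b',y'$, with $f(y)=0$ and $h(y)=1$. Adding $f\otimes h+h\otimes f$ to the form keeps it in $\mathcal F$. It changes $\langle\cdot,y\rangle$ by $f$ and leaves $\langle\cdot,y'\rangle$ fixed. By interpolation, the differentials of $f$ at the $a_i$ are arbitrary. If $y'\notin\{b,b'\}$, the differentials of $\langle\cdot,y'\rangle$ can be varied independently in the same way. Otherwise they equal $ds$ or $dt$, which never vanish.

Dependence of $y,y'$ forces the two differentials to be linearly dependent at every $a_i$. This has codimension at least $2n+1$ in $\mathcal F$. The pairs $(y,y')$ have only $2n$ parameters, so a generic form avoids all these conditions. Fix such a form.

*The period is at least $\ell$.* Suppose that $\dim\Sigma_r>(n-1)r$. By Lemma A.4, $\mu$ has opposite nonzero masses at $b$ and $b'$ and no other mass. So for $D\in\Sigma_r$, the multiset $s(D)$ is invariant under $R$. Hence $r\ge\ell$.

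*The period is at most $\ell$.* Choose $C=(c_2,\dots,c_{\ell-1})$ with $s(c_j)=s_j$. Put $X=(b,b)+C$ and $Y=(b',b')+C$. Both histograms consist of $\langle C,C\rangle$ and four copies of each of $s_0,s_2,\dots,s_{\ell-1}$. The traces of the two Gram matrices differ by $2(s_0-s_2)\ne0$, so the pair is ambiguous.

With $g$ the identity, $\Sigma_\ell$ contains every $D$ for which $s(D)$ is an orbit of $R$. These blocks form a set of dimension $(n-1)\ell+1$. The period is therefore exactly $\ell$. ∎
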